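# Sharp Convexification Gap for State-Constrained Optimal Control in High Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A state-constrained optimal control problem has the same value as its convexification, but reaching that value may require infinitely fast switching. This article determines the worst-case loss, in cost and constraint violation, of controls with $N$ constant pieces. For Lipschitz data in $\mathbb R^n$ and free switching times, the loss is of order $\sqrt{\min\{n,N\}}/N$. Suppose also that the dynamics and stage cost have Lipschitz state derivatives, and that the terminal cost and the $m$ state constraints are semiconcave in the state and Lipschitz in time. Then the loss is $O(\sqrt{\log(em)}/N)$ for free switching times and $O(\sqrt{\log(emN)}/N)$ on a prescribed grid. The constants depend only on the horizon and on Euclidean bounds for the data. Each of these two orders is optimal when its logarithm is at most $\min\{n,N\}$. Intermediate Hölder regularity is also treated.**

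*Index Terms*—**Discrepancy theory, nonlinear control systems, optimal control, relaxation, state constraints.**

## I. INTRODUCTION

This article studies how much is lost when the solution of a convexified optimal control problem is converted into a control with finitely many switches. Lee, Deka, and Tomlin [1] associate a convexified problem (COCP) with a state-constrained optimal control problem (OCP). Their main theorem states that the two values agree if the constraint is imposed with a vanishing tolerance. The intended use is for high-dimensional systems. However, the theorem gives no rate, and the accompanying construction splits each time step into as many as $n+1$ pieces, where $n$ is the state dimension.

Table I lists earlier quantitative forms of the underlying relaxation theorem [2]. For Euler approximations of Lipschitz differential inclusions, Grammel [3] obtained the order $N^{-1/2}$. Sandberg [4], [5] obtained the order $N^{-1}$ with a constant quadratic in $n$, and observed that this constant must grow at least like $\sqrt n$. Sum-up rounding [6], [7] is also of first order, with a constant that depends on the number of control values. Higher orders are known for reachable sets under structural conditions and without state constraints [8].

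The first-order results bound the distance between trajectories, from which cost and constraint estimates follow by Lipschitz continuity. That approach cannot give a first-order estimate uniformly in the dimension: when $n\ge N$, every trajectory with $N$ pieces may be at distance of order $N^{-1/2}$ from the convexified one (Section V). We show that the cost and the constraints can nevertheless be met to first order. For static problems with a smooth aggregate cost, a dimension-free first-order gap follows from independent sampling [9]. Independent sampling does not suffice here, because it produces constraint errors of order $N^{-1/2}$.

**TABLE I.** ERROR WITH $N$ CONSTANT PIECES, FOR $n$ STATES AND $m$ STATE CONSTRAINTS

| result | switching times | data | error |
|---|---|---|---|
| COCP theorem [1] | free | Lipschitz | tends to $0$ |
| Grammel [3] | Euler grid | Lipschitz | $N^{-1/2}$ |
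| Sandberg [4], [5] | Euler grid | Lipschitz | $n^2/N$ |
| sum-up rounding [6], [7] | grid | finite control set $A$ | $C_A/N$ |
| this article | free | Lipschitz | $\sqrt{\min\{n,N\}}/N$ |
| this article | free | Assumption 2, $\kappa=1$ | $\sqrt{\log(em)}/N$ |
| this article | grid | Assumption 2, $\kappa=1$ | $\sqrt{\log(emN)}/N$ |

Our tools come from discrepancy theory. Repeated halving goes back to [10]. Partial colorings are obtained by the volume method of Gluskin and Giannopoulos [11]. We combine it with the linear feedback of the self-balancing walk [12] (see also [13], [17]) and with Royen's inequality [16]. For prescribed grids, we use the subgaussian form [15] of Banaszczyk's prefix theorem [14]. What connects these tools to nonlinear control is Lemma 1. It bounds the effect of moving many switching times by convex functions of the moves, even when the vector fields do not commute.

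This article makes three contributions.

1) For free switching times, we determine the worst-case gap up to a constant factor, jointly in $N$, $n$, $m$, and a regularity exponent $\kappa\in[0,1]$. The case $\kappa=0$ uses only the Lipschitz hypotheses of [1].
2) For prescribed grids and $n\ge\log(eN)$, we show that the same law holds with $m$ replaced by $mN$.
3) For the convex problems of [1] with a strictly feasible trajectory, we obtain these rates with no constraint violation once $N$ is large enough.

Section II states the problem. Section III presents the main theorem and proves its upper bounds. Section IV treats exact feasibility, Section V gives the examples that prove sharpness, and Section VI concludes.

Throughout, $|\cdot|$ is the Euclidean norm or the induced operator norm, and $\log$ is the natural logarithm. The letter $C$ denotes constants that depend only on the horizon $T$ and on the bound $K$ introduced below.

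## II. STATE-CONSTRAINED OCP

Let $A$ be a compact subset of a Euclidean space. A measurable control $\alpha:[0,T]\to A$ determines a trajectory and a cost by

$$\dot x=f(t,x,\alpha(t)),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

$$J(\alpha)=\int_0^T L(t,x(t),\alpha(t))\,dt+g(x(T)). \tag{2}$$

The state constraint is $c(t,x(t))\le0$, where $c=\max_{1\le j\le m}c_j$. As in [1], let $\vartheta^\epsilon$ be the infimum of $J$ subject to $c\le\epsilon$, and let $\vartheta=\lim_{\epsilon\downarrow0}\vartheta^\epsilon$. Write $F=(f,L)$.

*Assumption 1 (Lipschitz data):* The functions $F,g,c_j$ are continuous. Uniformly in $a$, the function $F$ is locally Lipschitz in $(t,x)$ and $f$ is globally Lipschitz in $x$. There are a compact convex set $X$ containing all trajectories and a number $K\ge1$ such that, on $[0,T]\times X\times A$:

A1. $|F|\le K$ and $|F(t,x,a)-F(s,x',a)|\le K(|t-s|+|x-x'|)$;

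A2. $g$ and every $c_j$ are $K$-Lipschitz in $x$.

These are the hypotheses of [1], with Lipschitz constants taken uniform, as they are in the proofs there. Better rates need more regularity.

*Assumption 2 (Regularity of order $\kappa\in(0,1]$):* On $[0,T]\times X\times A$:

A3. $F$ is differentiable in $x$, $|D_xF|\le K$, and
$$|D_xF(t,x,a)-D_xF(t,x',a)|\le K|x-x'|^\kappa;$$

A4. each $\psi\in\{g,c_1,\dots,c_m\}$ is $K$-Lipschitz in $t$, and for each $(t,x)$ there is a vector $p$ with $|p|\le K$ and
$$\psi(t,x')\le\psi(t,x)+p\cdot(x'-x)+K|x'-x|^{1+\kappa},\qquad x'\in X.$$

We write $\kappa=0$ when only Assumption 1 is imposed. For $\kappa=1$, A4 is a semiconcavity condition. It covers smooth constraints, the faces of a polyhedron, and constraints $d_j-\operatorname{dist}(x,O_j)\le0$ that keep the state away from convex obstacles $O_j$.

## III. GAP BETWEEN THE OCP AND THE COCP

Section III-A states the main theorem. Section III-B develops the estimates on which it rests, and Section III-C proves the upper bounds.

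### A. Main Result

Let $H(t,x,p)=\max_{a\in A}[-p\cdot f(t,x,a)-L(t,x,a)]$, and let $H^*$ be its convex conjugate in $p$. A *COCP trajectory* is a solution of

$$\dot x=-\beta(t)\in\operatorname{co}f(t,x,A),\qquad x(0)=x_0. \tag{3}$$

Its cost is $\int_0^TH^*(t,x,\beta)\,dt+g(x(T))$. The COCP value $\bar\vartheta$ is the infimum of this cost subject to $c\le0$. The main theorem of [1] is the identity $\vartheta=\bar\vartheta$.

Suppose that $\bar\vartheta<\infty$, and define the *loss* of a control by

$$\Gamma(\alpha)=\max\Big\{J(\alpha)-\bar\vartheta,\ \max_{t\in[0,T]}c(t,x(t))\Big\}. \tag{4}$$

Let $\Gamma_N$ be the infimum of the loss over controls with at most $N$ constant pieces. For a grid $\mathcal T$ of $[0,T]$, let $\Gamma_{\mathcal T}$ be the infimum over controls that are constant on each cell. In this notation, [1] gives $\Gamma_N\to0$. Set

$$\rho_N(d)=\frac{\sqrt{\min\{d,N\}}}{N},\qquad r_N(n,m)=\rho_N\big(\min\{n,\log(em)\}\big)+\rho_N(n)^{1+\kappa}. \tag{5}$$

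*Theorem 1 (Sharp convexification gap):* Suppose that Assumption 1 holds, that $\bar\vartheta<\infty$, and that either $\kappa=0$ or Assumption 2 holds with exponent $\kappa$. Let $N\ge1$ and $n'=\max\{n,\log(eN)\}$.

(i) We have
$$\Gamma_N\le C\,r_N(n,m). \tag{6}$$

(ii) For every grid $\mathcal T$ of mesh at most $T/N$,
$$\Gamma_{\mathcal T}\le C\,r_N(n',mN). \tag{7}$$

(iii) There are absolute constants $K_0,\gamma>0$ with the following property. For all integers $N,n,m\ge1$ and all $\kappa\in[0,1]$, some problem satisfying the hypotheses with $T=1$ and $K=K_0$ has
$$\Gamma_N\ge\gamma\,r_N(n,m).$$
This problem can be chosen time-invariant, with $f(t,x,a)=a$ and with $L,g,c_j$ convex. Likewise, some problem satisfying the hypotheses has
$$\Gamma_{\mathcal T}\ge\gamma\,r_N(n,mN)$$
on the uniform grid with $N$ cells.

Thus (6) is sharp for all values of the parameters, and (7) is sharp for $n\ge\log(eN)$. For $\kappa=0$, the rate $r_N(n,m)$ is comparable to $\rho_N(n)$. For $\kappa=1$, we have $\rho_N(n)^2\le1/N$, so

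$$\Gamma_N\le C\frac{\sqrt{\log(em)}}{N},\qquad \Gamma_{\mathcal T}\le C\frac{\sqrt{\log(emN)}}{N} \tag{8}$$

for every dimension and every compact control set. The dimension can enter these two bounds only through $K$.

### B. Moving Switching Times

We append the running cost to the state. Thus $z=(x,z_{n+1})$ solves $\dot z=F(t,z,\alpha)$ with $z(0)=(x_0,0)$, where $F$ and $c_1,\dots,c_m$ ignore the last coordinate. For a COCP trajectory, $z_{n+1}$ is the integral of $H^*$.

Put $c_0(t,z)=z_{n+1}+g(x)$, so that $c_0(T,z(T))$ is the cost. Under Assumption 2, $c_0$ satisfies A4 with $|p|\le2K$. Define

$$\Delta(z',z)=\max_{0\le j\le m}\ \max_{t\in[0,T]}\big[c_j(t,z'(t))-c_j(t,z(t))\big]. \tag{9}$$

This quantity satisfies the triangle inequality, and $\Delta(z',z)\le2K\|z'-z\|_\infty$.

Fix a piecewise constant control $\alpha$ with trajectory $z$, an integer $P\ge1$, and $\delta=6T/P$. A *pairing at scale $P$* is a family of nonoverlapping intervals $I_1,\dots,I_D$, listed from left to right, such that:

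- $P/6\le D\le P$, and every $I_i$ has length at most $\delta$;
- a point $t_i$ divides $I_i$ into two intervals, on which $\alpha$ has constant values $a_i^-$ (left) and $a_i^+$ (right).

Let $\sigma_i$ be the length of the shorter part of $I_i$. For $y\in[-1,1]^D$, let $\alpha^y$ be the control obtained by moving each $t_i$ to $t_i+y_i\sigma_i$, and let $z^y$ be its trajectory. Define

$$v_i=\frac{\sigma_i}{K\delta}\big[F(t_i,z(t_i),a_i^-)-F(t_i,z(t_i),a_i^+)\big],\qquad S_k(y)=\sum_{i\le k}y_iv_i. \tag{10}$$

Then $|v_i|\le1$ and $S_0=0$. We write $S=(S_0,\dots,S_D)$.

A *test* is a seminorm of the form

$$\tau(S)=\mathbb E\,|q\cdot S_k|, \tag{11}$$

where $(q,k)$ is a random pair, independent of $S$, with $|q|\le1$ and $k\in\{0,\dots,D\}$. In other words, a test is an average of one-dimensional projections of the partial sums.

*Lemma 1 (Reduction to tests):* Let $R(y)=P^{-1}(1+\max_k|S_k(y)|)$. Under Assumption 1,

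$$\|z^y-z\|_\infty\le CR(y). \tag{12}$$

Under Assumption 2, there are also tests $\tau_{j,l}$, for $0\le j\le m$ and $1\le l\le P$, that do not depend on $y$ and satisfy

$$\Delta(z^y,z)\le\frac CP\Big(1+\max_{j,l}\tau_{j,l}(S(y))\Big)+CR(y)^{1+\kappa}. \tag{13}$$

*Proof:* (i) Proof of (12)

Let $k(t)$ be the number of indices $i$ with $t_i\le t$, and let

$$w(t)=\int_0^t\big[F(s,z(s),\alpha^y(s))-F(s,z(s),\alpha(s))\big]ds.$$

The map $s\mapsto F(s,z(s),a)$ is $C$-Lipschitz. Hence an interval $I_i\subset[0,t]$ contributes $K\delta y_iv_i$ to $w(t)$, up to an error $C\sigma_i^2$. We have $\sum_i\sigma_i^2\le T\delta$, and at most one interval contains $t$ in its interior. Therefore

$$|w(t)-K\delta S_{k(t)}(y)|\le C\delta. \tag{14}$$

The difference $e=z^y-z$ satisfies

$$e(t)=w(t)+\int_0^t\big[F(s,z^y,\alpha^y)-F(s,z,\alpha^y)\big]ds. \tag{15}$$

Gronwall's inequality gives (12).

(ii) Proof of (13)

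For $s\in I_i$, put $Q_\pm(s)=D_zF(s,z(s),a_i^\pm)$. Outside the paired intervals, put $Q_\pm(s)=D_zF(s,z(s),\alpha(s))$. These matrices do not depend on $y$ and have norm at most $K$. At almost every time $s$, the matrix $Q^y(s)=D_zF(s,z(s),\alpha^y(s))$ equals $Q_+(s)$ or $Q_-(s)$.

By A3, (12), (14), and (15),

$$e(t)=u(t)+\int_0^tQ^y(s)e(s)\,ds,\qquad u(t)=K\delta S_{k(t)}(y)+\zeta(t),$$

where $\|\zeta\|_\infty\le C(P^{-1}+R(y)^{1+\kappa})$. Iteration gives the convergent series

$$e(t)=u(t)+\sum_{\nu\ge1}\int_{t>s_1>\dots>s_\nu>0}Q^y(s_1)\cdots Q^y(s_\nu)\,u(s_\nu)\,ds. \tag{16}$$

Fix $j$ and the time $\theta=lT/P$. Let $p$ be the vector supplied by A4 for $c_j$ at $(\theta,z(\theta))$. Define

$$\psi(S)=|p\cdot S_{k(\theta)}|+\sum_{\nu\ge1}\ \sum_{\omega\in\{+,-\}^\nu}\ \int_{\theta>s_1>\dots>s_\nu>0}\big|p\cdot Q_{\omega_1}(s_1)\cdots Q_{\omega_\nu}(s_\nu)S_{k(s_\nu)}\big|\,ds.$$

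This seminorm does not depend on $y$. Its $\nu$th term integrates linear functionals of norm at most $2K^{\nu+1}$ over a measure of mass at most $(2T)^\nu/\nu!$. Consequently $\tau_{j,l}=\psi/(2Ke^{2KT})$ is a test, with any unused probability assigned to $q=0$.

Each matrix product in (16) occurs among the products in $\psi$. Thus

$$|p\cdot e(\theta)|\le K\delta\,\psi(S(y))+C\|\zeta\|_\infty.$$

By A4,
$$c_j(\theta,z^y(\theta))-c_j(\theta,z(\theta))\le p\cdot e(\theta)+K|e(\theta)|^{1+\kappa}.$$
Together with (12), this proves the required bound at the times $lT/P$. The function $t\mapsto c_j(t,z^y(t))-c_j(t,z(t))$ is $C$-Lipschitz, so passing to all times adds at most $C/P$. ∎

A random vector $Z$ is called *$\sigma$-subgaussian* if $\mathbb E\exp((q\cdot Z)^2/\sigma^2)\le2$ for every $|q|\le1$. A centered Gaussian vector with covariance at most $I$ is $2$-subgaussian.

*Lemma 2 (Maximum of tests):* Let $S$ be random, with every $S_k$ being $\sigma$-subgaussian. For any tests $\tau_1,\dots,\tau_\ell$,

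$$\mathbb E\max_{i\le\ell}\tau_i(S)\le\sigma\sqrt{\log(2\ell)}. \tag{17}$$

*Proof:* The function $s\mapsto\exp(s^2/\sigma^2)$ is convex. Jensen's inequality, applied to the average in (11), gives $\mathbb E\exp(\tau_i(S)^2/\sigma^2)\le2$. A second application gives

$$\exp\Big(\big(\mathbb E\max_i\tau_i\big)^2/\sigma^2\Big)\le\sum_i\mathbb E\exp(\tau_i^2/\sigma^2)\le2\ell.\qquad∎$$

Applying Lemma 2 to all the tests of Lemma 1 would introduce a factor $\sqrt{\log P}$. The next lemma avoids this factor by allowing some switching times to stay where they are.

Its proof uses the Gaussian correlation inequality [16]: if $Y$ is a centered Gaussian vector and $\mathcal C_1,\mathcal C_2$ are closed, convex, and symmetric about the origin, then

$$\mathbb P(Y\in\mathcal C_1\cap\mathcal C_2)\ge\mathbb P(Y\in\mathcal C_1)\,\mathbb P(Y\in\mathcal C_2). \tag{18}$$

*Lemma 3 (Partial choice of signs):* Let $v_1,\dots,v_D$ lie in the unit ball of $\mathbb R^{n+1}$. Let $\tau_{j,l}$, for $0\le j\le m$ and $1\le l\le P$, be tests, where $P\le6D$. There is $y\in\{-1,0,1\}^D$ with more than $D/100$ nonzero entries such that

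$$\max_k|S_k(y)|\le C\sqrt{\min\{n,D\}},\qquad\max_{j,l}\tau_{j,l}(S(y))\le C\sqrt{\log(em)}. \tag{19}$$

*Proof:* (i) Construction of a Gaussian vector

Let $\xi$ be standard Gaussian in $\mathbb R^D$, and put $u_i=v_i/10$. Starting from $G_0=0$, define

$$b_i=u_i\cdot G_{i-1},\qquad Y_i=\xi_i-b_i,\qquad G_i=G_{i-1}+Y_iu_i.$$

Then $G_k=S_k(Y)/10$. Since $|u_i|\le1$,

$$|G_i|^2\le|G_{i-1}|^2+2Y_ib_i+Y_i^2=|G_{i-1}|^2+\xi_i^2-b_i^2.$$

Hence each linear map $\xi\mapsto G_k$ has norm at most one. The covariance of $G_k$ is therefore at most $I$, and its rank is at most $\min\{n+1,D\}$. With Lemma 2, this gives, for each $k$ and each $l$,

$$\mathbb E|S_k(Y)|\le10\sqrt{\min\{n+1,D\}},\qquad\mathbb E\max_j\tau_{j,l}(S(Y))\le20\sqrt{\log(2m+2)}. \tag{20}$$

Since $\xi_i$ is independent of $b_i$, the variance of $Y_i$ is at most $1.01$. Thus $\mathbb P(|Y_i|\le1.99)\ge0.95$. Finally, the map $\xi\mapsto Y$ is triangular with unit diagonal, so the density of $Y$ is at most $(2\pi)^{-D/2}$.

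(ii) A volume estimate

Let $\mathcal C$ be the set of $y\in[-1.99,1.99]^D$ at which each of the $D+P$ seminorms

$$|S_k(y)|\quad(1\le k\le D),\qquad\max_j\tau_{j,l}(S(y))\quad(1\le l\le P)$$

is at most $1000$ times its bound in (20). Every point of $\mathcal C$ satisfies (19).

By Markov's inequality, $Y$ meets each seminorm condition with probability at least $0.999$. All the conditions defining $\mathcal C$ are closed, convex, and symmetric. Since $D+P\le7D$, (18) gives

$$\mathbb P(Y\in\mathcal C)\ge0.95^D\,0.999^{7D}\ge0.94^D.$$

The density bound now implies

$$\operatorname{vol}(\mathcal C)\ge(0.94\sqrt{2\pi})^D\ge2.3^D.$$

(iii) Counting integer points

Averaging over translations shows that some translate of $\mathcal C/2$ contains at least $1.15^D$ integer points. Subtract one of these points from all of them. By convexity and symmetry, we obtain at least $1.15^D$ distinct points of $\mathcal C\cap\mathbb Z^D\subset\{-1,0,1\}^D$.

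Let $s(y)$ be the number of nonzero entries of $y$. The number of vectors in $\{-1,0,1\}^D$ with $s(y)\le D/100$ is at most

$$\sum_{y}100^{\,D/100-s(y)}=100^{D/100}(1.02)^D<1.07^D.$$

Some point of $\mathcal C\cap\mathbb Z^D$ therefore has $s(y)>D/100$. ∎

On a prescribed grid, every pair must receive a sign. We use the theorem of Kulkarni, Reis, and Rothvoss [15, Th. 1]: for any vectors $v_1,\dots,v_D$ in a Euclidean unit ball, there is a random $y\in\{-1,1\}^D$ for which every $S_k(y)$ is $10$-subgaussian.

*Lemma 4 (Full choice of signs):* Let $v_i$ and $\tau_{j,l}$ be as in Lemma 3, and suppose $D\le P$. There is $y\in\{-1,1\}^D$ such that

$$\max_k|S_k(y)|\le C\sqrt{\min\{n,P\}+\log P},\qquad\max_{j,l}\tau_{j,l}(S(y))\le C\sqrt{\log(emP)}. \tag{21}$$

*Proof:* Draw $y$ as in [15]. The span of the $v_i$ has dimension $d\le\min\{n+1,P\}$. Its unit sphere has a $1/2$-net $\mathcal Q$ with at most $5^d$ points, and $|S_k|\le2\max_{q\in\mathcal Q}|q\cdot S_k|$. Each $|q\cdot S_k|$ is a test.

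By Lemma 2, the expectations of the two maxima in (21) are at most $20\sqrt{\log(2P5^d)}$ and $10\sqrt{\log(2(m+1)P)}$, respectively. With probability at least $1/3$, neither maximum exceeds three times its bound. ∎

These lemmas give a quantitative version of the approximation theorem [1, Th. 2].

*Theorem 2 (Approximation of COCP trajectories):* Suppose that Assumption 1 holds, and that either $\kappa=0$ or Assumption 2 holds. Let $\bar z$ be any augmented COCP trajectory. There is a control with at most $N$ pieces whose trajectory satisfies

$$\|z-\bar z\|_\infty\le C\rho_N(n),\qquad\Delta(z,\bar z)\le Cr_N(n,m). \tag{22}$$

For every grid of mesh at most $T/N$, there is a control, constant on its cells, whose trajectory satisfies

$$\|z-\bar z\|_\infty\le C\rho_N(n'),\qquad\Delta(z,\bar z)\le Cr_N(n',mN). \tag{23}$$

*Proof:* (i) A starting control

The function
$$b\mapsto\min\{\ell:(-b,\ell)\in\operatorname{co}F(t,x,A)\}$$
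is closed, proper, and convex, and its conjugate is $H(t,x,\cdot)$. It therefore equals $H^*(t,x,\cdot)$. Hence $\dot{\bar z}\in\operatorname{co}F(t,\bar z,A)$ almost everywhere.

By the Filippov–Ważewski theorem and Filippov's selection lemma [2], every solution of this locally Lipschitz inclusion is a uniform limit of trajectories of measurable controls with the same initial state. Any measurable control is a limit in measure of controls that are constant on the cells of dyadic refinements of a given grid. Their trajectories converge uniformly, by Gronwall's inequality.

We may thus start from such a step control, with an initial error as small as we wish. It remains to reduce its number of pieces, with a loss independent of how many pieces it has.

(ii) Two elementary estimates

Since $\rho_P(d)=\min\{\sqrt d/P,P^{-1/2}\}$, for $P\ge N$ we have

$$\rho_P(d)\le(N/P)^{1/2}\rho_N(d),\qquad r_P(d,\mu)\le(N/P)^{1/2}r_N(d,\mu). \tag{24}$$

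Next, suppose that for some $B,d,\mu\ge1$, a move $y$ satisfies

$$R(y)\le CB\rho_P(d),\qquad\max_{j,l}\tau_{j,l}(S(y))\le CB\sqrt{\log(e\mu)}.$$

Taking the better of the two estimates in Lemma 1 gives

$$\Delta(z^y,z)\le CB^2\min\Big\{\rho_P(d),\ \frac{\sqrt{\log(e\mu)}}P+\rho_P(d)^{1+\kappa}\Big\}\le CB^2r_P(d,\mu). \tag{25}$$

For $\kappa=0$, take all tests to be zero. Then (25) follows from (12) alone.

(iii) Free switching times

Suppose that the current control has $P>N$ pieces. Pair the first piece with the second, the third with the fourth, and so on. There are at least $P/3$ pairs, and fewer than $P/6$ of them have length greater than $6T/P$. The remaining pairs form a pairing at scale $P$.

Choose $y$ by Lemma 3. For each pair, at least one of the choices $y_i=\pm1$ removes a piece. The bounds (19) are unchanged when $y$ is replaced by $-y$. We may therefore assume that at least half of the nonzero entries of $y$ remove a piece.

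The new control has at most $(1-1/1200)P$ pieces. By (12) and (25),

$$\|z^y-z\|_\infty\le C\rho_P(n),\qquad\Delta(z^y,z)\le Cr_P(n,m).$$

Repeat this step until at most $N$ pieces remain. Listed in increasing order, the values of $P$ that occur are at least $N(1-1/1200)^{-i}$, for $i=0,1,\dots$. By (24), the errors are bounded by convergent geometric series. This proves (22).

(iv) Prescribed switching times

For $k=0,\dots,N$, retain the last grid node that does not exceed $kT/N$. The resulting subgrid has between $N/2$ and $N$ cells, each of length at most $2T/N$. Let $\mathcal T_i$ divide each of these cells into $2^i$ equal parts.

Suppose that the current control is constant on the cells of $\mathcal T_{i+1}$. The cells of $\mathcal T_i$, split at their midpoints, form a pairing at scale $P=2^iN$. Every $y\in\{-1,1\}^D$ produces a control that is constant on the cells of $\mathcal T_i$.

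Choose $y$ by Lemma 4. Since $n'\ge\log(eN)$,

$$\min\{n,P\}+\log P\le(2+i)\min\{n',P\},\qquad\log(emP)\le(1+i)\log(emN).$$

Apply (12), (24), and (25) with $B=\sqrt{1+i}$, $d=n'$, and $\mu=mN$. The errors of this step are at most

$$C(1+i)2^{-i/2}\rho_N(n')\qquad\text{and}\qquad C(1+i)2^{-i/2}r_N(n',mN).$$

We descend to $\mathcal T_0$ and sum over $i\ge0$. This proves (23). ∎

### C. Proof of the Upper Bounds

*Proof of Theorem 1(i) and (ii):* Choose a COCP trajectory $\bar z$ with $c\le0$ and cost at most $\bar\vartheta+1/N$. By (4) and (9), every control with trajectory $z$ satisfies

$$\Gamma(\alpha)\le1/N+\Delta(z,\bar z).$$

Both rates in Theorem 1 are at least $1/N$. The claims follow from Theorem 2. ∎

*Remark 1:*

1) A recent preprint [17] states that every finite sequence in the unit ball of $\mathbb R^d$ has signs for which all partial sums have norm $O(\sqrt d)$. If this result replaces Lemma 4, step (iv) gives $\Gamma_{\mathcal T}\le C\sqrt n/N$. For $n<\log(eN)$, that is (7) with $n$ in place of $n'$, so the grid bound becomes sharp in every dimension. None of our theorems depends on [17].
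2) The random signs in Lemma 4 depend only on the vectors (10). They require no knowledge of $g$, the constraints, or any derivative. Subgaussian signs can be generated in $O(nD)$ operations [18]. Lemma 3, by contrast, is an existence result.

## IV. EXACT FEASIBILITY FOR CONVEX COCPs

In general, the constraint tolerance cannot be removed, even for controllable systems with smooth constraints [19]. It can be removed for the problems that [1] makes convex, provided that some trajectory is strictly feasible.

*Corollary 1:* In addition to the hypotheses of Theorem 1, suppose that

$$f=M(t)x+\varphi(t,a),\qquad L=L^x(t,x)+L^a(t,a),$$

with $L^x$, $g$, and every $c_j$ convex in $x$. Suppose also that some COCP trajectory satisfies $c\le-\sigma<0$ on $[0,T]$. Let $r=r_N(n,m)$, and let $C_*$ be the constant in Theorem 2. If $C_*r\le\sigma$, there is a control with at most $N$ pieces such that

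$$c(t,x(t))\le0\ \text{ for all }t,\qquad J(\alpha)\le\bar\vartheta+C(1+\sigma^{-1})r. \tag{26}$$

The same holds on every grid of mesh at most $T/N$, with $r=r_N(n',mN)$.

*Proof:* By [1, Lemmas 3 and 4], the pairs $(x,\beta)$ satisfying (3) form a convex set, and the cost is convex on it. The costs of any two such pairs differ by at most $2KT(1+K)$.

Take a feasible pair of cost at most $\bar\vartheta+r$. Combine it with the strictly feasible pair, giving the latter the weight $C_*r/\sigma$. The combination satisfies $c\le-C_*r$ and has cost at most $\bar\vartheta+r+Cr/\sigma$. Applying Theorem 2 to it gives (26). ∎

## V. EXAMPLES AND SHARPNESS

This section proves Theorem 1(iii). In all examples, $T=1$ and $\dot x=a$, and the assumptions hold with an absolute constant $K$ on the ball $X$ of radius $2$. A problem in $\mathbb R^d$ is regarded as one in $\mathbb R^n$, $n\ge d$, by appending zero coordinates. Constraints are repeated if fewer than $m$ are needed. We write $e_i$ for the coordinate vectors and $\mathbf 1$ for their sum.

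*Example 1 (Dimension and number of constraints):* Let $2\le d\le N$, $x_0=0$, $L=g=0$, and

$$A=\{e_i-\mathbf 1/d:1\le i\le d\}.$$

The constant $x\equiv0$ is a COCP trajectory. We claim that every control with at most $N$ pieces satisfies

$$\max_t|x(t)|\ge\frac{\sqrt d}{11N}. \tag{27}$$

Suppose that $N_i$ pieces use the $i$th control value. The coordinate $x_i$ is affine on each of at most $2N_i+1$ intervals, with slope of modulus at least $1/d$. An interval of length $\ell$ contributes at least $\ell^3/(12d^2)$ to $\int x_i^2$. Two applications of Jensen's inequality give

$$\int_0^1|x|^2dt\ge\frac1{12d^2}\sum_{i=1}^d\frac1{(2N_i+1)^2}\ge\frac d{12(2N+d)^2}\ge\frac d{108N^2}.$$

This proves (27). We use two choices of constraints, both with $\bar\vartheta=0$.

First, let $d=\min\{n,N\}$ and $c(x)=|x|^{1+\kappa}$. For $\kappa>0$, the gradient of $c$ is $\kappa$-Hölder with constant at most $4$, so A4 holds. By (27),

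$$\Gamma_N\ge\rho_N(n)^{1+\kappa}/121. \tag{28}$$

Second, let $d=\min\{n,N,\lfloor\log_5m\rfloor\}$ and $c_j(x)=q_j\cdot x$, where the $q_j$ form a $1/2$-net of the unit sphere with at most $5^d\le m$ points. Then $c(x)\ge|x|/2$, so

$$\Gamma_N\ge\frac{\sqrt d}{22N}. \tag{29}$$

*Example 2 (One dimension):* Let $A=\{-1,1\}$, $x_0=0$, $L=x$, $g=0$, and $c=-x$. Then $\bar\vartheta=0$.

If a control with at most $N$ pieces has loss $\epsilon$, then $x+\epsilon\ge0$. On a piece of length $\ell$, the integral of $x+\epsilon$ is therefore at least $\ell^2/2$. Hence

$$2\epsilon\ge\int_0^1(x+\epsilon)\,dt\ge\frac1{2N},\qquad\text{so}\qquad\Gamma_N\ge\frac1{4N}. \tag{30}$$

*Example 3 (Prescribed grid):* Let $h=1/N$, and let $d\ge1$ satisfy $12^d\le N$. Take

$$A=\{0,e_1,\dots,e_d\},\qquad x_0=-\tfrac h2\mathbf 1,\qquad L=0,\qquad g(x)=\frac{\mathbf 1\cdot x}{\sqrt d}.$$

For $1\le l\le(d+1)2^d$, put $s_l=3dlh$. These times are nodes of the uniform grid, because $3d(d+1)2^d\le12^d$. Let the vectors $q_l$ run through $d^{-1/2}\{-1,1\}^d$ in $d+1$ consecutive cycles. Use the single constraint

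$$c(t,x)=\min_l\big[q_l\cdot x+|t-s_l|\big]-2\min_l|t-s_l|.$$

It is concave and $1$-Lipschitz in $x$, and $3$-Lipschitz in $t$. Thus Assumption 2 holds for every $\kappa$.

Consider the control that uses each $e_i$ for a time $h/2$ and then remains at zero. Its state has norm at most $h\sqrt d/2$ and equals zero from time $dh/2$ on. Since $c(t,x)\le|x|-\min_l|t-s_l|$, this control is feasible. Its cost is zero, so $\bar\vartheta\le0$.

Suppose now that a control on the uniform grid has loss less than $h\sqrt d/2$. If it is nonzero on $k$ cells, its cost is $(k-d/2)h/\sqrt d$. Hence $k<d$, and $|x(t)|\le3dh/2$ at all times. The $s_l$ are $3dh$ apart, so

$$c(s_l,x(s_l))=q_l\cdot x(s_l).$$

Since $k<d$, the state is constant throughout one of the $d+1$ cycles. All its coordinates then belong to $h(\mathbb Z+\tfrac12)$. For the vector $q_l$ in that cycle whose signs match those coordinates, $q_l\cdot x(s_l)\ge h\sqrt d/2$. This contradicts the bound on the loss. Therefore

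$$\Gamma_{\mathcal T}\ge\frac{\sqrt d}{2N}. \tag{31}$$

*Proof of Theorem 1(iii):* Estimates (29) and (28) give, up to absolute factors, the first and second terms of $r_N(n,m)$, whenever the corresponding $d$ is at least $2$. If that $d$ is less than $2$, the term is at most an absolute multiple of $1/N$, and (30) applies. Choosing the example that corresponds to the larger term proves the claim for $\Gamma_N$. Examples 1 and 2 are time-invariant and have convex data.

On the uniform grid with $N$ cells, $\Gamma_{\mathcal T}\ge\Gamma_N$. Moreover,

$$r_N(n,mN)\le r_N(n,m)+\rho_N\big(\min\{n,\log(eN)\}\big).$$

The first term on the right has just been treated. For $N\ge12$, the second is given, up to an absolute factor, by (31) with $d=\min\{n,\lfloor\log_{12}N\rfloor\}$. For $N<12$, it is covered by (30). ∎

## VI. CONCLUSION

This article strengthens the identity $\vartheta=\bar\vartheta$ of [1] to a gap estimate for controls with $N$ pieces. With free switching times, the estimate is optimal up to a constant in the number of pieces, the dimension, the number of constraints, and the regularity of the data. Under Assumption 2 with $\kappa=1$, the gap is of first order uniformly in the dimension, although the trajectory error can be of order $N^{-1/2}$.

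On a prescribed grid, an additional factor $\sqrt{\log N}$ is necessary in the worst case, even for one constraint. The example that shows this uses a concave, nonsmooth constraint. Whether the factor is needed for a fixed number of constraints with Lipschitz gradients in $(t,x)$ is not settled here.
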